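# Minimum Description Length, Bayes's Rule, and the Price of Admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitányi and Li identify ideal MDL with Bayes's rule under the universal prior, provided both choose among admissible hypotheses, those for which the data are random. We determine what this proviso costs. Let the data come from a hypothesis of complexity $k$ in a recursive model class, and tolerate randomness deficiency $c$. At fixed confidence, the best admissible two-part code exceeds the Bayesian optimum by $\Theta(2^{-c}k)$ bits in the worst case, up to $O(\log k)$. For constant $c$ the loss is therefore linear, even for a class of finite sets. If the true hypothesis is drawn from a simple prior, the loss is logarithmic, and under a spread condition we find it up to a bounded term. For $n$ random bits observed through binary symmetric noise, the hypothesis selected by Bayes's rule violates the Fundamental Inequality by $\frac12\log n$. An admissible hypothesis exists at a cost of $\frac12\log n$ further bits, but an algorithm that finds one must pay order $\sqrt n$.

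AMS Subject Classification: Primary 68Q30; Secondary 62B10, 62C10.

Keywords: MDL, Bayes's rule, Kolmogorov complexity, randomness deficiency, Fundamental Inequality.

## 1 Introduction

A good explanation should give a short description of the data, and it should leave no regularity in them unexplained. It is commonly held that the first property brings the second, and up to logarithmic terms this is a theorem. Here we show that the second property, if demanded up to a constant, can cost a fixed fraction of the complexity of the true hypothesis. We also determine how the cost falls as the demand is relaxed.

**Admissible hypotheses** Vitányi and Li [12] derive ideal MDL, the minimization of $K(H)+K(D|H)$, from Bayes's rule. The link is their Fundamental Inequality. Under the universal prior it requires the data $D$ to be random for the hypothesis $H$, and such an $H$ is called admissible. Their Theorem 4 compares the two principles *within* the set of admissible hypotheses. This leaves a question. Does Bayes's rule select an admissible hypothesis, and if not, how much worse is the best admissible one? We call the difference in code length the *price of admissibility*.

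**Arbitrary true hypotheses** Suppose that the model class contains the true hypothesis, of complexity $k$, and that deficiency $c$ is tolerated. With high probability the price is $O(2^{-c}k+\log k)$ (Theorem 1). In a class that models records with a missing value, there is a hypothesis for which *every* possible sample has price $\Omega(2^{-c}k)-O(\log k)$ (Theorem 2). Thus each further bit of tolerated deficiency halves the order of the worst price.

**Random true hypotheses** If the true hypothesis is drawn from a simple prior, the law is different. Suppose that the logarithm of the ratio of posterior to prior is spread over about $\sigma$ integer values. Then the hypothesis selected by Bayes's rule with the universal prior has deficiency $\log\sigma$, and each bit of deficiency removed costs one bit of code length (Theorem 3). No algorithm finds these cheap admissible hypotheses. For algorithms, even probabilistic ones, the price has order $\sigma$ (Theorem 4).

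**Comparison with Related Work** The closest results are those of Vereshchagin and Vitányi. They proved that the shortest two-part code gives the best fit up to logarithmic terms, first for all finite sets [10] and then for restricted families [11, Theorem 3 and Example 7]; see also the survey [9]. This bounds the price when the tolerated deficiency is a sufficiently large multiple of $\log n$, where $n$ bounds the data length and the model complexity. It gives no bound for smaller deficiencies. Theorems 1 and 2 cover that range, and show that the logarithmic error in the fit cannot be removed at logarithmic cost.

Constant precision was studied by Gács, Tromp and Vitányi [3] and by Bauwens [1]. The latter showed that a minimal sufficient statistic can carry linearly many bits besides its halting information. These papers use the unrestricted class, where the hypothesis $\{D\}$ makes our price bounded.

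Several tools are borrowed. The logarithmic overhead of an unconstrained two-part code, which is the first formula of Theorem 3, is in substance known from channel simulation [5, 8]. So is the division of likelihood ratios into bands [8]. Lemma 1 is a soft covering estimate [13, 4], and the algorithm of Theorem 4 is a likelihood encoder [7]. Deriving a computable strategy from a random one in a finite game is a known device in algorithmic statistics [9, 11]. Lemma 2 exploits the phenomenon, found by Gács [2], that $K(H)$ can be hard to compute from $H$. Lemma 3 is a form of the known fact that such $H$ are rare.

## 2 The Price of Admissibility

Notation and standard facts are collected in the appendices. A *model class* is a recursively enumerable set $\mathcal H$ of hypotheses, each giving a distribution $\Pr(\cdot|H)$ on data samples. We assume that $\Pr(D|H)$ is a rational number computable from $D$ and $H$. For $\Pr(D|H)>0$ define the two-part code length and the randomness deficiency by
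$$L(H,D)=K(H)-\log\Pr(D|H),\qquad \delta(D|H)=-\log\Pr(D|H)-K(D|H).$$
The coding theorem and the inequality $K(D)\le K(H)+K(D|H)+O(1)$ give
$$-O(1)\le\delta(D|H)\le L(H,D)-K(D)+O(1).\tag{1}$$

**Definition 1.** Let $c$ be a natural number. A hypothesis $H$ is *$c$-admissible* for $D$ if $\Pr(D|H)>0$ and $\delta(D|H)\le c$. Let $L(D)$ be the minimum of $L(H,D)$ over $\mathcal H$. Let $L_c(D)$ be the minimum over the $c$-admissible hypotheses, or $\infty$ if there are none. The *price of admissibility* is $L_c(D)-L(D)$.

Bayes's rule with the universal prior $\mathbf m(H)=2^{-K(H)}$ attains $L(D)$. A $c$-admissible hypothesis satisfies the Fundamental Inequality in the form
$$L(H,D)-c\le K(H)+K(D|H)\le L(H,D)+O(1).$$
So ideal MDL over the admissible hypotheses attains $L_c(D)$, to within $c+O(1)$. The price is the logarithm of the posterior odds of the Bayesian choice against the best admissible hypothesis.

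We say that $D$ is *marked for $H$* if $\delta(D|H)>c$. Marks can be effectively enumerated, and by Lemma 5(i) in Appendix B,
$$\Pr(\{D: D\text{ is marked for }H\}\mid H)\le 2^{-c}.\tag{2}$$

### 2.1 A Bound for Every True Hypothesis

**Theorem 1.** *Fix a model class. Let $a\ge1$, $c\ge a+2$ and $k\ge2$ be integers, and let $H\in\mathcal H$ have $K(H)\le k$. With $\Pr(\cdot|H)$-probability at least $1-2^{-a}$,*
$$L_c(D)\le K(D)+2^{a+2-c}k+O(a+\log k).$$
*By (1), the same bound holds with $L(D)$ in place of $K(D)$.*

**Proof.** Since $L_c$ does not increase with $c$, we may assume $c\le a+2+\lceil\log k\rceil$. Call $K(D)+\log\Pr(D|H)$ the *level* of $D$ for $H$. By (1) it is less than $k+c_0$, for an integer constant $c_0$. By Lemma 5(i) it is less than $-a-1$ with probability at most $2^{-a-1}$. Cover $[-a-1,k+c_0)$ by $B=2^{c-a-2}$ *bands* $[j-E,j)$ with integer endpoints, where
$$E=\lceil (k+c_0+a+1)/B\rceil .$$

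The following procedure depends only on $k,a,c$. It issues *requests* $(H',j,U)$, where $U$ is a finite set of pairs $(D,u)$. A pair is *served* at a given moment if it belongs to an earlier request $(H',j,U)$ and no mark on $D$ for $H'$ has yet appeared.

At stage $r$ consider the first $r$ hypotheses, the first $r$ samples, the approximation $K_r$, and the marks enumerated in $r$ steps. For a hypothesis $H'$ with $K_r(H')\le k$ and a band $[j-E,j)$, collect the samples $D$ such that
$$K_r(D)+\log\Pr(D|H')\in[j-E,j)\quad\text{and}\quad (D,K_r(D))\text{ is not served}.$$
If their total probability under $H'$ is at least $2^{1-c}$, issue the request $(H',j,U)$, where $U$ consists of the corresponding pairs $(D,K_r(D))$. Repeat as long as some hypothesis and band qualify, and then go to the next stage.

For a request $(H',j,U)$, let $U^\circ$ consist of the pairs in $U$ whose sample is never marked for $H'$.

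**Claim 1.** *The sum of $2^{-j-c}$ over all requests is at most $2$.*

*Proof.* A pair in $U^\circ$ stays served forever, so it occurs in no later request. Hence the sets $U^\circ$ are pairwise disjoint. By (2), the samples in $U^\circ$ have probability at least $2^{-c}$ under $H'$. Every $(D,u)\in U$ satisfies $2^{-u}>2^{-j}\Pr(D|H')$. Therefore
$$\sum_{(D,u)\in U^\circ}2^{-u}\ge 2^{-j-c}.$$
All pairs that occur have $u\ge K(D)$, and $\sum_D\sum_{u\ge K(D)}2^{-u}\le2$. $\Box$

As $j$ is bounded, there are finitely many requests, and every stage ends. By the coding theorem, each request satisfies
$$K(H')\le j+c+K(k,a,c)+O(1)\le j+O(a+\log k).\tag{3}$$

Call $D$ *lost* if $(D,K(D))$ lies in none of the sets $U^\circ$. For a lost $D$, the pair $(D,K_r(D))$ is unserved at all late stages. The lost samples whose level for $H$ lies in a given band have probability at most $2^{1-c}$ under $H$. Otherwise finitely many of them would cause a new request after the last one. So $D$ is lost with probability at most $B2^{1-c}+2^{-a-1}=2^{-a}$.

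If $D$ is not lost, some request provides a $c$-admissible $H'$ with $-\log\Pr(D|H')\le K(D)-j+E$. Adding (3) gives the theorem. $\Box$

### 2.2 Missing Values

One might expect the term $2^{-c}k$ to be an artifact of the bands. The following class shows that it is necessary.

**Definition 2.** Let $b\ge2$, let $l\ge2$ be even, and put $N=bl$. A *record* consists of $b$ fields $t=(t_1,\dots,t_b)$ of $l$ bits each, and a measurement $h$ of $N$ bits. An observation loses one field and truncates the measurement. Writing $t^{-\tau}$ for $t$ with field $\tau$ deleted, the possible observations form the set
$$H(t,h)=\{\langle b,l,\tau,t^{-\tau},h_{1:s}\rangle:\ 1\le\tau\le b,\ 1\le s\le N\}.$$
The *missing-value class* consists of all these sets, each with the uniform distribution.

The set $H(t,h)$ has $bN$ elements, and it determines $b,l,t,h$. Its complexity is at most $2N+O(\log N)$.

**Theorem 2.** *There is a constant $c_1$ with the following property. For every $c$, for $b=2^{c+c_1}$, and for every even $l\ge2$, the missing-value class contains a set $H(t,h)$ all of whose elements $D$ satisfy*
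$$L_c(D)-L(D)\ge \frac l2-O(\log N)=2^{-c-c_1-1}N-O(\log N).$$
*The constant in the $O$-term is independent of $c$ and $l$.*

The true fields will be the limit of a lexicographically increasing sequence of guesses. Seen from any competing record, the guesses pass through its neighbors one field at a time. This lets a randomness test follow them while rejecting few samples.

**Proof.** Define
$$w(t)=\sum_h2^{-K(H(t,h))},\qquad v(t)=\frac1b\sum_{\tau=1}^b\ \sum_{t':\,t'^{-\tau}=t^{-\tau}}w(t').$$
Then $\sum_tw(t)\le1$ and $\sum_tv(t)\le2^l$. Call $t$ *light* if $w(t)\le3\cdot2^{-N}$ and $v(t)\le3\cdot2^{l-N}$. Each condition fails for less than a third of the $2^N$ values of $t$, so a light $t$ exists. Let $t^*$ be the lexicographically first one.

Let $t^{(r)}$ be the first $t$ that is light when $K$ is replaced by $K_r$. The approximations of $w$ and $v$ do not decrease with $r$. Hence the computable sequence $t^{(r)}$ is lexicographically nondecreasing, and eventually equal to $t^*$.

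For $H'=H(t',h')$ put $g(H')=K(H')-N+l/2$, and define $g_r(H')$ likewise from $K_r$. We enumerate a subset $V(H')$ of $H'$. Whenever $t^{(r)}$ differs from $t'$ in exactly one field $\tau$, we put into $V(H')$ the elements of $H'$ that have this $\tau$ and satisfy
$$g_r(H')\le s<g_r(H')+l .$$

**Claim 2.** *$V(H')$ has at most $3N$ elements.*

*Proof.* List in lexicographic order the strings that differ from $t'$ in exactly one field. The differing field runs through $1,2,\dots,b$ below $t'$, and through $b,\dots,2,1$ above $t'$. So the stages at which we act split into at most $2b$ successive runs, with $\tau$ constant in each.

Suppose $g_r(H')$ falls from $g'$ to $g''$ during a run. The values of $s$ used in that run lie in $[g'',g')\cup[g',g'+l)$. Since $g_r$ never increases, the intervals $[g'',g')$ of different runs are disjoint. Together they contain at most $N$ values with $1\le s\le N$. The other intervals contribute at most $2bl=2N$ elements. $\Box$

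Thus $V(H')$ has probability at most $3/b$ under $H'$, and it can be enumerated from $H'$ alone. By Lemma 5(ii), its elements have $\delta(D|H')\ge\log b-O(1)$. Choose $c_1\ge1$ so that this exceeds $c$.

Call an element $D$ of $H(t^*,h)$, with parameters $\tau$ and $s$, *exceptional* if it belongs to some $H'=H(t',h')$ such that

(a) $t'=t^*$ and $g(H')\le s$, or

(b) $g(H')+l\le s$.

**Claim 3.** *If $2^{l/2}>6bN$, then for some $h$ the set $H(t^*,h)$ has no exceptional element.*

*Proof.* Choose $h,\tau,s$ independently and uniformly. Given $\tau$ and $s$, the set $H(t',h')$ contains $D$ with probability $2^{-s}$ if $t'$ agrees with $t^*$ outside field $\tau$, and with probability $0$ otherwise. So (a) has probability at most
$$\sum_{h'}2^{-g(H(t^*,h'))}=2^{N-l/2}w(t^*)\le3\cdot2^{-l/2}.$$
In the same way, averaging over $\tau$, (b) has probability at most $2^{N-3l/2}v(t^*)\le3\cdot2^{-l/2}$. The expected number of exceptional elements is therefore at most $6bN2^{-l/2}<1$. $\Box$

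If $2^{l/2}\le6bN$, then $l=O(\log N)$ and there is nothing to prove. Otherwise take $h$ from Claim 3, and let $D\in H(t^*,h)$ have parameters $\tau,s$.

Suppose $H'=H(t',h')$ contains $D$ and $g(H')\le s$. Since (a) fails, $t'$ differs from $t^*$ in exactly the field $\tau$. Since (b) fails, $s<g(H')+l$. So $D$ is in $V(H')$ at all late stages, and $H'$ is not $c$-admissible. Every $c$-admissible $H'$ therefore has $g(H')>s$, that is,
$$K(H')>N-l/2+s.$$
On the other hand, filling the missing bits with zeros gives a set that contains $D$ and has complexity at most $N-l+s+O(\log N)$. All sets containing $D$ have the same size, so the theorem follows. $\Box$

**Remark 1 (Invented Information).** In this proof $K(D)\le N-l+s+O(\log N)$. Hence every $c$-admissible $H'$ has $K(H'|D)\ge l/2-O(\log N)$. Such hypotheses exist for all but a fraction $2^{-c}$ of the samples, since the true hypothesis is then one of them. But each contains about half a field of information that is absent from the data. $\Diamond$

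## 3 Hypotheses Drawn from a Recursive Prior

Suppose now that from $n$ we can compute finite sets of hypotheses and of samples, a rational prior $P$, and rational likelihoods $\Pr(D|H)$. Throughout this section all complexities, and hence $\mathbf m$, $L$ and $\delta$, are conditional on $n$. The true hypothesis is drawn from $P$, so the data have distribution $Q(D)=\sum_HP(H)\Pr(D|H)$. We assume that $Q$ is positive. Selection still uses the universal prior. Put
$$i(H,D)=\log\frac{\Pr(D|H)}{Q(D)}.$$
The *excess* of $H$ for $D$ is $L(H,D)+\log Q(D)=K(H)-i(H,D)$.

**Definition 3.** Let $\sigma=\sigma(n)$ be a recursive function with positive integer values. The model has *spread at most $\sigma$* if for each $\varepsilon>0$ there is a $C$ such that, for every $n$, some interval of length $C\sigma$ contains $i(H,D)$ with probability at least $1-\varepsilon$. Here $H$ is the true hypothesis. It has *spread at least $\sigma$* if there is an integer $A$ such that the sets $S(H,s)=\{D:\lfloor i(H,D)\rfloor=s\}$ satisfy
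$$\Pr(S(H,s)\mid H)\le A/\sigma\quad\text{for all }n,H,s.$$
If both conditions hold, it has *spread $\sigma$*.

**Example 1 (Binary Symmetric Noise).** Let $H$ be a uniformly random string of $n$ bits. Obtain $D$ by flipping each bit independently with a fixed rational probability $0<p<\frac12$. Then $Q(D)=2^{-n}$, and $i(H,D)$ is an affine function of the number of flips, with fixed nonzero slope. That number has standard deviation $O(\sqrt n)$ and takes each value with probability $O(1/\sqrt n)$. So the spread is $\lceil\sqrt n\rceil$. $\Diamond$

### 3.1 Admissible Codebooks

Assume spread at most $\sigma$. Fix an integer $a\ge1$ and put $\varepsilon=2^{-a}$. The event $i<-a$ has probability at most $\varepsilon$, because on it $\Pr(D|H)<\varepsilon Q(D)$. So from $n$ we can find an interval $[j_0,j_0+M)$, with integers $j_0\ge-a$ and $M=O(\sigma)$, that contains $i$ with probability at least $1-2\varepsilon$. Given a positive integer $E$, cover it by $B=\lceil M/E\rceil$ bands $[j-E,j)$, where $j=j_0+E,\dots,j_0+BE$.

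A *codebook* assigns to each band $[j-E,j)$ a list of $2^{j+2a}$ hypotheses, repetitions allowed. An entry $H$ of this list *contributes* $2^{-j-2a}\Pr(D|H)$ to each $D$ for which $i(H,D)$ lies in the band. Let $\nu(D)$ be the sum of all contributions to $D$, and let
$$\Delta=\sum_D\max\{Q(D)-\nu(D),0\}.$$

**Lemma 1.** *If all entries are drawn independently from $P$, then $\mathbf E\Delta\le3\varepsilon$.*

**Proof.** The mean $\mathbf E\nu(D)$ is the probability that the sample is $D$ and that $i$ lies in some band. So $\mathbf E\nu(D)\le Q(D)$ and $\sum_D(Q(D)-\mathbf E\nu(D))\le2\varepsilon$. The contributions to $D$ are independent, and each lies between $0$ and $\varepsilon^2Q(D)$. Hence the variance of $\nu(D)$ is at most $\varepsilon^2Q(D)^2$, and $\mathbf E|\nu(D)-\mathbf E\nu(D)|\le\varepsilon Q(D)$. Sum over $D$. $\Box$

Given a codebook and a system of marks, call a contribution of $H$ to $D$ *marked* if $D$ is marked for $H$. Let $X$ be the sum of all marked contributions. Call $D$ *uncovered* if it receives no unmarked contribution. For such a $D$ all of $\nu(D)$ is marked, so
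$$Q(\text{uncovered samples})\le\Delta+X.\tag{4}$$

With narrow bands, an entry uses only a small part of its probability, and (2) allows all of that part to be marked. But marks are permanent. We therefore reuse the same hypotheses in one band after another, until (2) leaves no room for enough new marks.

**Lemma 2.** *Assume spread at most $\sigma$, and let $c=c(n)\ge a$ be recursive. With probability at least $1-5\varepsilon$ there is a $c$-admissible hypothesis of excess at most*
$$\log\sigma+\max\{\log\sigma-c,0\}+O(1).$$
*The constant may depend on $a$ and on the function $c$.*

**Proof.** Take $E=1$, so that $B=M$, and put $R=\lceil B2^{a-c}\rceil$. Consider a game of $R$ rounds. In each round Coder shows a codebook. Marker then adds marks of his choice to the earlier ones, subject to (2) for every hypothesis. Coder wins if at the end of some round the samples uncovered by that round's codebook have $Q$-probability at most $5\varepsilon$.

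**Claim 4.** *Coder has a winning strategy.*

*Proof.* The game is finite and has perfect information. So it suffices to defeat each deterministic strategy of Marker. Fix one, and let Coder play at random as follows. In round 1 all entries are drawn independently from $P$. In each later round the top band gets a fresh list drawn in this way. Every other band gets a uniformly random half of the entries that the band above it had in the previous round.

These choices ignore the marks. In each round the entries are therefore independent with distribution $P$, and Lemma 1 applies.

Follow one list through its successive halvings, and call this a *chain*. There are $B+R-1$ chains. Suppose a chain occupies the band $[j-1,j)$ in round $r$. Using the marks at the end of that round, define the following averages over its entries $H$:
$$\xi_r=\operatorname{avg}_H\Pr(\{D\text{ marked for }H:\ j-1\le i(H,D)<j\}\mid H),$$
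$$Y_r=\operatorname{avg}_H\Pr(\{D\text{ marked for }H:\ j-1\le i(H,D)\}\mid H).$$
Thus $\xi_r$ is the chain's share of $X$ in round $r$. In the chain's first round, $Y_r\ge\xi_r$.

In round $r+1$ the chain occupies $[j-2,j-1)$. As marks persist, $Y_{r+1}-\xi_{r+1}$ is at least the average, over the retained half, of the terms defining $Y_r$. That half is chosen after round $r$ ends, so this average has conditional expectation $Y_r$. Hence
$$\mathbf EY_{r+1}\ge\mathbf EY_r+\mathbf E\xi_{r+1}.$$
Always $Y_r\le2^{-c}$, by (2). So each chain satisfies $\mathbf E\sum_r\xi_r\le2^{-c}$.

By (4), the expected uncovered probability, averaged over the $R$ rounds, is at most
$$3\varepsilon+\frac{B+R}{R}\,2^{-c}\le5\varepsilon .$$
Some outcome of Coder's choices therefore wins. $\Box$

A winning strategy can be found from $n$ by exhaustive search. Play it against the true marks, as follows. After each codebook, enumerate the true marks until the uncovered probability exceeds $5\varepsilon$, and submit those found so far as Marker's move. This cannot happen in all $R$ rounds. So the codebook of some round $r\le R$ leaves at most $5\varepsilon$ uncovered even when all true marks are present.

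That codebook is computable from $n$ and $r$. An entry $H$ is described by $r$, its band $[j-1,j)$, and its position in the list. Each of these has a length known from $n$ and the preceding items. Hence $K(H)\le\log R+\log B+j+O(1)$. If $H$ makes an unmarked contribution to $D$, it is $c$-admissible and $i(H,D)\ge j-1$. Its excess is then at most $\log R+\log B+O(1)$, as required. $\Box$

**Corollary 1.** *Let $I=\mathbf E\,i(H,D)$ be the mutual information between the true hypothesis and the data. For every $\varepsilon>0$ and all sufficiently large constants $c$, with probability at least $1-\varepsilon$ the price of admissibility is at most $2\log(I+2)+O(1)$.*

**Proof.** For $x\ge0$ the event $i<-x$ has probability at most $2^{-x}$, so $\mathbf E|i|\le I+3$. By Markov's inequality, every model has spread at most $\sigma$, where $\sigma$ is a computable integer within $1$ of $I+2$. Apply Lemma 2. By (1) and Lemma 5(i), $L(D)\ge-\log Q(D)-x-O(1)$ with probability at least $1-2^{-x}$. $\Box$

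### 3.2 The Code Length as a Randomness Test

If $H$ has small excess, then $i(H,D)$ is close to $K(H)$. When the spread is large, this is an unlikely coincidence under $H$, and it can serve as a randomness test. The test is given $H$ but not $K(H)$, so it has to work from a list of guesses.

**Lemma 3.** *Given $n$ and an integer $T\ge1$, we can enumerate sets $G_H$, each of fewer than $T$ integers, such that*
$$\sum_H\ \sum_{u\ge K(H),\ u\notin G_H}2^{-u}\le 4/T .$$

**Proof.** At stage $r$ evaluate the sum with $K_r$ in place of $K$. As long as it exceeds $4/T$, add to every $G_H$ the least $u\ge K_r(H)$ that it lacks. The first term of each inner sum is at least half of that sum. So the pairs $(H,u)$ added in one step have total weight $\sum2^{-u}>2/T$. All pairs with $u\ge K(H)$ together weigh at most $2$. There are therefore fewer than $T$ steps. $\Box$

**Lemma 4.** *Assume spread at least $\sigma$. Let $e$ and $T\ge1$ be integers.*

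(i) *The probability that some hypothesis has excess at most $e$ is at most $2A2^e/\sigma$.*

(ii) *Outside an event of probability at most $4A2^e/(T\sigma)$, every $H$ of excess at most $e$ satisfies*
$$\delta(D|H)\ge\log(\sigma/T)-K(T,e)-O(1).$$

**Proof.** If $H$ has excess at most $e$, then $D\in S(H,u-e)$ for an integer $u\ge K(H)$. On that set $Q(D)\le2^{e-u}\Pr(D|H)$, so
$$Q(S(H,u-e))\le2^{e-u}A/\sigma.$$
Summing over all pairs with $u\ge K(H)$ gives (i). Summing over those with $u\notin G_H$ bounds the exceptional event in (ii), by Lemma 3. Outside that event, $D$ lies in $\bigcup_{u\in G_H}S(H,u-e)$. This set can be enumerated from $H,T,e$, and it has probability at most $AT/\sigma$ under $H$. Apply Lemma 5(ii). $\Box$

### 3.3 The Exact Price

We write $O_p(1)$ for a random term that is bounded in probability, uniformly in $n$.

**Theorem 3.** *Let the model have spread $\sigma$.*

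(i) *Let $H_0$ be a hypothesis selected by Bayes's rule with prior $\mathbf m$. Then*
$$L(D)=-\log Q(D)+\log\sigma+O_p(1),\qquad\delta(D|H_0)=\log\sigma+O_p(1).$$

(ii) *For every $\varepsilon>0$ there is a $c_\varepsilon$ with the following property. For every recursive $c=c(n)\ge c_\varepsilon$ there is a $C$ such that, for all $n$, with probability at least $1-\varepsilon$,*
$$\bigl|\,L_c(D)-L(D)-\max\{\log\sigma-c,0\}\,\bigr|\le C .$$

**Proof.** Put $\lambda=\lfloor\log\sigma\rfloor$. Let $x$ be a large integer independent of $n$.

(i) The formula for $L(D)$ follows from Lemma 4(i), and from Lemma 2 with $c=a+\lambda$. The upper bound on $\delta(D|H_0)$ then follows from (1), since $K(D)\ge-\log Q(D)-x$ with probability at least $1-2^{-x}$.

For the lower bound use Lemma 4(ii) with $e=\lambda+x$ and $T=2^{2x}$. Here $K(T,e)\le2\log x+O(1)$. So
$$\delta(D|H_0)\ge\log\sigma-2x-2\log x-O(1),$$
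unless the excess of $H_0$ is above $\lambda+x$ or an event of probability at most $4A2^{-x}$ occurs. Both probabilities tend to $0$ as $x$ grows, uniformly in $n$.

(ii) Take $c_\varepsilon=a$ with $5\cdot2^{-a}\le\varepsilon/3$. The upper bound follows from Lemma 2 and (i). For the lower bound, $L_c(D)\ge L(D)$ suffices when $\lambda-c<x$. Otherwise use Lemma 4(ii) with
$$T=2^{\lambda-c-x},\qquad e=2\lambda-c-2x.$$
Again $K(T,e)\le2\log x+O(1)$. Outside an event of probability at most $4A2^{-x}$, every hypothesis of excess at most $e$ has deficiency at least $c+x-2\log x-O(1)$. For large $x$ this exceeds $c$. Then $L_c(D)>-\log Q(D)+2\lambda-c-2x$, and we subtract the formula for $L(D)$. $\Box$

The proof of (i) applies to every hypothesis within a constant of the optimum. So the choice of universal prior and the way ties are broken do not matter.

### 3.4 Selection by an Algorithm

The codebook in Lemma 2 is the one at which an enumeration waits forever. An algorithm cannot recognize it, and the next theorem shows that there is no way around this.

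**Theorem 4.** *Let the model have spread $\sigma\to\infty$, and let $c$ be a constant.*

(i) *Let $f(n)=o(\sigma)$. For every probabilistic algorithm with input $(n,D)$, the probability that it outputs a $c$-admissible hypothesis of excess at most $f(n)$ tends to $0$.*

(ii) *Let $c\ge a\ge1$. Some probabilistic algorithm outputs, with probability at least $1-4\cdot2^{-a}$, a $c$-admissible hypothesis of excess $O(2^{-c}\sigma+c)$. The constant depends on $a$ but not on $c$.*

**Proof.** (i) With $D$ drawn from $Q$, the probability of output $H$ is enumerable given $n$. By the coding theorem it is $O(2^{-K(H)})$. Fix $T$. By Lemma 3, the output satisfies $K(H)\in G_H$ except with probability $O(1/T)$. By Lemma 4(i), its excess is positive except with probability $2A/\sigma$.

Let $F=2^{\lambda-c-x}$, where $\lambda=\lfloor\log\sigma\rfloor$ and $x$ is a constant. For large $n$ this is an integer and $F\ge f(n)$. If $K(H)\in G_H$ and the excess lies in $(0,F]$, then
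$$D\in\bigcup_{u\in G_H}\ \bigcup_{u-F\le s<u}S(H,s).$$
This set has probability at most $ATF/\sigma$ under $H$. Lemma 5(ii) gives $\delta(D|H)\ge c+x-\log T-K(T,x)-O(1)$, which exceeds $c$ if $x$ is large enough in terms of $T$. So the upper limit of the success probability is $O(1/T)$, and $T$ is arbitrary.

(ii) Use the codebooks of Section 3.1 with $E=\lceil M2^{a-c}\rceil$, so that $B\le2^{c-a}$. By Lemma 1 a search finds one with $\Delta\le3\varepsilon$. By (2), each list has a share of at most $2^{-c}$ in $X$, so $X\le\varepsilon$.

Given $D$, output an entry with probability proportional to its contribution to $D$. The probability that there is no contribution, or that the chosen one is marked, is at most $\Delta+X\le4\varepsilon$. An entry chosen from the band $[j-E,j)$ has $K(H)\le j+\log B+K(c)+O(1)$ and $i(H,D)\ge j-E$. Its excess is at most $E+O(c)$. $\Box$

**Example 2 (Binary Symmetric Noise, Continued).** Fix a confidence level and a sufficiently large constant $c$. Up to bounded terms, Theorems 3 and 4 give the following.

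| Hypothesis | Two-part code length | Deficiency |
|---|---|---|
| Selected by Bayes's rule with prior $\mathbf m$ | $n+\frac12\log n$ | $\frac12\log n$ |
| Best admissible | $n+\log n$ | at most $c$ |
| Best admissible that an algorithm can find | $n+\Theta(\sqrt n)$ | at most $c$ |

In particular, for every constant $c$, the Bayesian choice is inadmissible with probability tending to one. This happens although the model is correct and the prior is simple. $\Diamond$

**Remark 2 (Conditioning on the Shortest Program).** Deficiency is sometimes defined with $K(D|H^*)$, where $H^*$ is a shortest program for $H$, as in [3]. The test then knows $K(H)$. The proof of Theorem 4(i), with $G_H=\{K(H)\}$, shows that with probability tending to one *no* hypothesis of excess at most $f(n)=o(\sigma)$ is $c$-admissible in this sense. The proof of Theorem 4(ii) uses only (2), and remains valid. So this change of definition moves the price in Example 2 from $\frac12\log n$ to order $\sqrt n$. $\Diamond$

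## 4 Conclusion

In a restricted model class, the most probable hypothesis need not be one for which the data are random. Insisting on randomness costs logarithmically many bits when the true hypothesis is drawn from a simple prior. For an arbitrary true hypothesis it can cost a fraction of order $2^{-c}$ of its complexity, and with high probability it costs no more, up to a logarithmic term. Our upper bounds are statements in probability. We do not know whether a form of Theorem 1 holds for every individual sample that is random for the true hypothesis.

## A Appendix: Kolmogorov Complexity

The following facts are in [6]. Logarithms are binary. $K(x|y)$ is prefix complexity for an arbitrary fixed optimal machine. It satisfies Kraft's inequality $\sum_x2^{-K(x|y)}\le1$, and $K(x|z)\le K(x|y,z)+K(y)+O(1)$. There is a recursive integer-valued approximation $K_r(x|y)$, nonincreasing in $r$ and eventually equal to $K(x|y)$.

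A function is *enumerable* if it can be computably approximated from below. The *coding theorem* states that if $p(x|y)\ge0$ is enumerable and $\sum_xp(x|y)\le1$ for every $y$, then $K(x|y)\le-\log p(x|y)+O(1)$.

## B Appendix: Randomness Tests

We use two standard properties of deficiency. Both remain true with $n$ as an extra condition.

**Lemma 5.** (i) *For every distribution $q$, string $y$ and number $c$, the samples with $-\log q(D)-K(D|y)>c$ have $q$-probability at most $2^{-c}$.*

(ii) *Suppose a fixed algorithm, given $H$ and $y$, computes an integer $u$ and enumerates a set $V$ with $\Pr(V|H)\le2^{-u}$. Then $\delta(D|H)\ge u-K(y)-O(1)$ for every $D\in V$ of positive probability.*

**Proof.** (i) These samples have $q(D)<2^{-c-K(D|y)}$. Sum and use Kraft's inequality.

(ii) Apply the coding theorem to the function equal to $2^u\Pr(D|H)$ on $V$ and to $0$ elsewhere. This gives $K(D|H,y)\le-\log\Pr(D|H)-u+O(1)$. Removing $y$ from the condition costs $K(y)+O(1)$. $\Box$
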